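# Two Radii Suffice for Single-Trajectory Distributionally Robust Reinforcement Learning, Exactly for the Cressie–Read Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust reinforcement learning (DRRL) can be carried out along a single trajectory when every state-action pair is revisited many times. In a large state space, pairs are rarely seen twice. Model-free guarantees with general function approximation then assume both a Bellman-complete value class and a second class for the dual variables. We show that, for Cressie–Read ambiguity sets and under pushforward coverage, it is enough for one class $\mathcal F$ to contain two functions: the optimal robust $Q$-function and its backup at a slightly larger radius. For order $k>1$, our algorithm finds an $\varepsilon$-optimal policy from $\tilde O(\varepsilon^{-\max\{2,k/(k-1)\}}\log|\mathcal F|)$ transitions, whatever the number of states. For fixed horizon and mixing time, its error bound is minimax optimal up to logarithms. We then prove that this phenomenon characterizes the family. Among analytic superlinear $f$-divergences, two radii suffice for the Cressie–Read divergences, including KL. For every other divergence, no fixed number of radii bounded away from zero suffices.

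## 1. Introduction

DRRL seeks a policy that performs well under every transition model close to the training model. Its Bellman operator is nonlinear in the transition law, so one observed transition does not give an unbiased backup.

Liang et al. (2024) asked whether a model-free method can nevertheless learn from a single trajectory, across different divergences. They proposed a three-timescale algorithm for the Cressie–Read family, which tracks a dual variable at each state-action pair. Their analysis is asymptotic and relies on repeated visits to every pair. For large problems they add a second network for the dual variable, without a guarantee.

Large problems are the main reason to avoid estimating a model, and there the non-robust theory sets a clear benchmark. With sufficient coverage, it is enough to know a small class containing the optimal $Q$-function (Xie and Jiang, 2021). Robust guarantees have required much more: a class containing the backup of every candidate function, and another containing the dual solution of every such backup.

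This leads to the question we study: *for which divergences is a class containing a few robust value functions enough to learn from one trajectory, at a cost independent of the number of states?*

### 1.1 Our Contributions

1. **An algorithm needing neither completeness nor a dual class.** For Cressie–Read sets, the robust values at two nearby radii determine a nearly optimal dual variable. We use this to build a tournament that needs only two functions to be realizable (Theorem 3.3).
2. **Matching lower bounds.** The error has three terms, due to sampling, the gap between the radii, and misspecification. Each is necessary (Theorem 4.1).
3. **A characterization of the Cressie–Read family.** The number of radii needed is two for this family and unbounded for every other analytic superlinear divergence (Theorem 4.2 and Corollary 4.3).

### 1.2 Related Work

**Tabular model-free DRRL:** Liu et al. (2022) remove the bias of the backup with a simulator and multilevel Monte Carlo. Following Liang et al. (2024), Jiao and Li (2026) obtain an $n^{-1/2}$ single-trajectory rate for total variation. Wang and Zhang (2026) prove a central limit theorem for an approximate two-timescale method. These methods sample every pair repeatedly.

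**DRRL with function approximation:** Panaganti et al. (2022, 2024) and Ghosh et al. (2025) assume completeness together with dual realizability for every function in the class. A recent preprint (arXiv:2612.39376) avoids completeness by learning the transition law. Our coverage condition is stronger than the usual concentrability. Without completeness, concentrability is insufficient even in non-robust RL (Foster et al., 2022).

**Tournaments:** Xie and Jiang (2021) introduced pairwise comparison of value functions under realizability, with a coverage condition going back to Munos (2003). Their comparison pools pairs of similar value, which is biased in the robust problem (Section 3.2). Our tests are of Le Cam–Birgé type (Birgé, 1983) and use the Poisson detector found in Goldenshluger et al. (2015).

**Elicitability:** The failure of a risk measure to have convex level sets is a known obstacle to estimation by regression (Delbaen et al., 2016). Auxiliary statistics can remove it (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Reading a multiplier from a derivative of the optimal value is also classical; see Rockafellar and Uryasev (2002) for CVaR. Our characterization determines when finitely many robust values can serve as these auxiliary statistics.

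## 2. Preliminary

### 2.1 Distributionally Robust MDPs

Consider a finite MDP with known rewards $r\in[0,1]$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Write $z=(s,a)$, and let $P_z$ be the unknown nominal law of the next state. For a convex $f$ with $f(1)=0$ and a radius $\rho>0$, define
$$\sigma_\rho(P,V)=\inf\{\mathbb E_QV:\ Q\ll P,\ \mathbb E_Pf(dQ/dP)\le\rho\}.$$
For a law $P$ on $\mathbb R$, $\sigma_\rho(P)$ denotes this value with $V(x)=x$. The robust Bellman operator is
$$\mathcal T_\rho g(z)=r(z)+\gamma\,\sigma_\rho(P_z,V_g),\qquad V_g(s)=\max_ag(s,a).$$
It is a $\gamma$-contraction whose fixed point is the optimal robust function $Q^\star$. The robust values $Q^\pi,V^\pi$ of a policy satisfy the corresponding evaluation equation (Iyengar, 2005).

The target radius $\rho$ is fixed throughout. Given an initial law $d_0$, the loss of a policy is
$$\mathrm{Loss}(\pi)=\mathbb E_{s\sim d_0}[V^\star(s)-V^\pi(s)].$$

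### 2.2 Single Trajectory with Function Approximation

The learner observes $z_1,\dots,z_n,s_{n+1}$, generated by a stationary behavior policy from an arbitrary start. It is given a finite class $\mathcal F$ of functions from pairs to $[0,H]$.

**Condition 2.1 (Coverage).** The chain $(z_i)$ has a stationary law $\mu$. From any start, it is within total variation $1/4$ of $\mu$ after $\tau$ steps. For all $z,s',a'$,
$$P_z(s')\le\kappa\,\mu(s',a'),\qquad d_0(s')\le\kappa\,\mu(s',a').$$

**Condition 2.2 (Realizability on a set of radii $R\ni\rho$).** For each $\rho'\in R$, some $g\in\mathcal F$ satisfies $\|g-\mathcal T_{\rho'}Q^\star\|_\infty\le\xi$.

The learner knows $\kappa,\tau,\xi$ and $R$, but not $\mu$. For $R=\{\rho\}$, Condition 2.2 is ordinary realizability of $Q^\star$. Each further radius adds one function.

**Definition 2.3.** We say that *$J$ radii suffice* for $(f,\rho)$ if there is $\rho_0>0$ with the following property. For all $\gamma$ and $\varepsilon>0$, one can choose $R\subset[\rho_0,\infty)$, with $\rho\in R$ and $|R|\le J$, so that some learner has expected loss at most $\varepsilon$ whenever Conditions 2.1 and 2.2 hold with $\xi=0$. Its trajectory length may depend on $\varepsilon,\gamma,\kappa,\tau,|\mathcal F|$, but not on the number of states.

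## 3. Distributionally Robust Learning with Two Radii

### 3.1 Divergence Families

Call $f$ *regular* if it is continuous on $[0,\infty)$, real-analytic with $f''>0$ on $(0,\infty)$, and satisfies $f(1)=0$ and $f(x)/x\to\infty$. The regular Cressie–Read generators are
$$f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}\quad(k>1),\qquad f_1(x)=x\log x-x+1.$$
They include $\chi^2$ at $k=2$ and KL at $k=1$. We also call $Cf_k+C'(x-1)$, with $C>0$, Cressie–Read, since it defines the same family of balls.

For $k>1$, put
$$p=\frac{k}{k-1},\qquad m=\max\{2,p\},\qquad c=c(\rho)=(1+k(k-1)\rho)^{1/k},\qquad B=\frac c{c-1}.$$
The ambiguity set is then $\{Q:\|dQ/dP\|_{L^k(P)}\le c\}$.

**Lemma 3.1 (Duchi and Namkoong, 2021).** $\sigma_\rho(P,V)=\sup_\eta G_P(\eta,V)$, where
$$G_P(\eta,V)=\eta-c\,\|(\eta-V)_+\|_{L^p(P)}.$$

If $V\in[0,1]$, then $G_P$ vanishes at $\eta=0$ and is negative outside $[0,B]$. The supremum is therefore attained in $[0,B]$.

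### 3.2 Bias from Pooling Transitions

When no pair is revisited, a learner has to pool transitions from different pairs. In non-robust RL, two laws with equal means have a mixture with the same mean. The robust value is only convex in the law, and it can happen that
$$\sigma_\rho(P)=\sigma_\rho(P')>\sigma_\rho\big(\tfrac12P+\tfrac12P'\big).\tag{1}$$
With one transition per pair, a population of pairs with laws $P$ and $P'$ looks exactly like a population whose law is the mixture. The strict inequality arises because $P$ and $P'$ have different dual solutions.

### 3.3 Two-Radius Framework

A second radius supplies the missing information. Let $\rho'>\rho$, and suppose $h=c(\rho')-c(\rho)\in(0,1]$.

**Lemma 3.2.** Let $V\in[0,1]$, $v=\sigma_\rho(P,V)$ and $v'=\sigma_{\rho'}(P,V)$. Then $0\le v-v'\le Bh$. The point
$$\tilde\eta=v+c\,(v-v')/h$$
lies in $[0,B]$ and satisfies $G_P(\tilde\eta,V)\ge v-Bh$.

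*Proof.* Let $N(\eta)=\|(\eta-V)_+\|_{L^p(P)}$, and let $\eta_1,\eta_2\in[0,B]$ be optimal for $\rho,\rho'$. Substituting each point into the other problem gives
$$0\le N(\eta_2)\le (v-v')/h\le N(\eta_1)\le B.$$
Hence $\tilde\eta\le v+cN(\eta_1)=\eta_1$. Also
$$\tilde\eta=v'+(c+h)(v-v')/h\ge v'+(c+h)N(\eta_2)=\eta_2.$$
By concavity, $G_P(\tilde\eta,V)\ge G_P(\eta_2,V)\ge v'$. ∎

Each pair $(g,g')\in\mathcal F^2$ thus proposes both a value and a dual variable. The correct proposal nearly attains the dual supremum. An incorrect one still obeys weak duality.

### 3.4 Algorithmic Design

To compare two candidates, we find a level $\ell$ that their difference $g-\tilde g$ rarely exceeds by much. Coverage then implies that their backups differ by at most about $\gamma\ell$ everywhere. Where $g-\tilde g$ is about $\ell$ or more, they cannot both satisfy the Bellman equation. We test them there, using the dual variable of the larger candidate.

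For a failure probability $\alpha\in(0,1)$ and $n\ge2$, set $L=\tau\lceil\log_2n\rceil$, $\Lambda=\log(12n|\mathcal F|^2/\alpha)$, and
$$\theta=Bh+\frac{9c^2\xi}{Hh}+\Big(\frac{C_0\kappa L\Lambda}{n}\Big)^{1/m},\qquad\beta=\frac{\theta^p}{9\kappa c^p}.\tag{2}$$
Here $C_0$ is a large constant depending only on $k$ and $\rho$.

**Algorithm 1 (Two-radius tournament).** Divide $r$ and all functions in $\mathcal F$ by $H$, and write $t_g=(g-r)/\gamma$.

1. For each candidate $u=(g,g')\in\mathcal F^2$, define the functions
$$\eta=\mathrm{clip}_{[0,B]}\big(t_g+c(t_g-t_{g'})/h\big),\qquad e=\eta-t_g+2\theta.$$
Discard $u$ if $e(z_i)\le0$ for some $i$.

2. For each ordered pair $u=(g,g')$, $\tilde u=(\tilde g,\tilde g')$ of remaining candidates, let $D=g-\tilde g$. Call a level $\ell$ *certified* if
$$\frac1n\sum_{i=1}^n(D(z_i)-\ell)_+^p\le\beta.$$
Take the least certified $\ell$ in $\{6H\theta+j\theta:j=0,1,\dots\}$.

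3. If $\ell>6H\theta$, set $w=D/\gamma-\ell-4\theta$. On $\{D>\ell-\theta\}$, using the functions $\eta,e$ of $u$, define
$$y_0=\Big(\frac e{cB}\Big)^p,\qquad y_1=\Big(\frac{e+w}{cB}\Big)^p,\qquad Y_i=\frac{(\eta(z_i)-V_g(s_{i+1}))_+^p}{B^p}.$$
Compute
$$\Phi=\sum_{i:\,D(z_i)>\ell-\theta}\Big[Y_i\log\frac{y_1(z_i)}{y_0(z_i)}-y_1(z_i)+y_0(z_i)\Big].$$
Mark $u$ if $\Phi>0$. Otherwise mark $\tilde u$.

4. After all comparisons, take any remaining unmarked candidate and return the greedy policy $\hat\pi$ of its first function. If there is none, return any policy.

**Theorem 3.3.** Let $f=f_k$ with $k>1$, and assume Conditions 2.1 and 2.2 with $R=\{\rho,\rho'\}$. With probability at least $1-\alpha$,
$$\mathrm{Loss}(\hat\pi)\le CH^3\left[h+\frac{\xi}{Hh}+\Big(\frac{\kappa\tau\log n\,\log(n|\mathcal F|/\alpha)}{n}\Big)^{1/m}\right],$$
where $C$ depends only on $k$ and $\rho$.

The proof is in Appendix A. If a parametric class represents the backups over an interval of radii, the first two terms can be made negligible.

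**Corollary 3.4.** Let $k>1$ and assume Condition 2.1. Let $\mathcal G$ be a class of $[0,H]$-valued functions with sup-norm $\xi$-covers of size at most $(H/\xi)^d$ for $\xi\le H/2$. If $\mathcal T_{\rho'}Q^\star\in\mathcal G$ for all $\rho'\in[\rho,\rho+1]$, then
$$\tilde O\big(\kappa\tau d\,(H^3/\varepsilon)^{m}\big)$$
transitions suffice for loss $\varepsilon$ with high probability.

*Proof.* Take $h=\min\{1/n,\,c(\rho+1)-c(\rho)\}$, and apply Theorem 3.3 to a cover with $\xi=Hh/n$. ∎

## 4. Optimality and Characterization

### 4.1 Sample Complexity

For fixed $H$ and $\tau\ge 4$, Theorem 3.3 is tight up to logarithms.

**Theorem 4.1.** Let $f=f_k$ with $k>1$. There is $c_0=c_0(k,\rho)>0$ such that, for all $n,d\ge1$, $\kappa\ge12$, $h\in(0,1]$ and $\xi\ge0$, every learner has expected loss at least
$$c_0\min\Big\{1,\ h+\frac\xi h+\Big(\frac{\kappa d}n\Big)^{1/m}\Big\}$$
on some instance satisfying Conditions 2.1 and 2.2 with $R=\{\rho,\rho'\}$, $\tau=4$ and $|\mathcal F|\le2^{d+1}$.

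The exponent $1/m$ already appears in the static lower bounds of Duchi and Namkoong (2021). The proof is in Appendix B.

### 4.2 Other Divergences

A general $f$-divergence ball has two dual variables, and differentiating in the radius reveals one. One might hope to recover the other from higher derivatives or from distant radii. Finitely many values cannot do this.

**Theorem 4.2.** Let $f$ be regular and not Cressie–Read. For every $J\ge1$ and $0<\rho_0\le\rho$, there is $\varepsilon>0$ with the following property. Take any $R\subset[\rho_0,\infty)$ with $\rho\in R$ and $|R|\le J$, any $n$, and any learner. There is an instance with at most $(n+1)^2+O(J)$ states on which the expected loss is at least $\varepsilon$. It satisfies Conditions 2.1 and 2.2 with
$$\kappa=12,\qquad\tau=4,\qquad\xi=0,\qquad|\mathcal F|\le2J.$$

The number $\varepsilon$ does not depend on $R$, however closely the radii cluster. The bound also holds if the learner chooses its own actions and is given a three-dimensional affine class closed under every $\mathcal T_{\rho'}$, $\rho'\in R$. The proof is in Appendix C.

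**Corollary 4.3.** For regular $f$ and any $\rho>0$, the least number of radii that suffice is $2$ if $f$ is Cressie–Read. Otherwise no finite number suffices.

*Proof.* Two radii suffice by Theorem 3.3 for $k>1$ and by Appendix A.5 for KL. One does not, by Appendix B.2. Theorem 4.2 covers every other $f$. ∎

## 5. Conclusion

Under pushforward coverage, single-trajectory DRRL with Cressie–Read sets needs only one more realizable function than non-robust RL. The family is the only one among regular divergences for which a fixed number of robust values is enough.

Our results are statistical: the tournament enumerates the class, and we do not claim that its dependence on the horizon is optimal. The characterization leaves open generators of linear growth and exact representation of a continuum of radii.

# Appendix

Appendix A analyzes the tournament. Appendix B turns pairs of laws satisfying (1) into hard MDPs and proves Theorem 4.1. Appendix C constructs such pairs for every regular divergence outside the Cressie–Read family.

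## A. Analysis of the Tournament

We work in the units of Algorithm 1. Values lie in $[0,1]$, and the misspecification is $\bar\xi=\xi/H$. We may assume $\theta\le1$, since otherwise Theorem 3.3 is trivial. At most $3n$ levels can then be used. For large $C_0$, (2) gives $n\ge4L$ and $n\beta\ge L\Lambda$.

### A.1 The Correct Candidate

Let $u^\star=(g,g')$ approximate $(Q^\star,\mathcal T_{\rho'}Q^\star)$ within $\bar\xi$. Since $\gamma\ge1/2$, the numbers $t_g(z),t_{g'}(z)$ are within $2\bar\xi$ of the values $v,v'$ in Lemma 3.2 for $(P_z,V^\star)$. Thus $|\eta(z)-\tilde\eta|\le6c\bar\xi/h$.

The function $G_P$ is $c$-Lipschitz in $\eta$, and also in $V$ for the sup norm. Therefore, for every $z$,
$$t_g(z)-\theta\ \le\ G_{P_z}(\eta(z),V_g)\ \le\ \sigma_\rho(P_z,V_g)\ \le\ t_g(z)+\theta.\tag{3}$$
The error on the left is at most $Bh+6c^2\bar\xi/h+(c+2)\bar\xi\le\theta$. The error on the right is at most $3\bar\xi$. Since $G_P(\eta,V)\le\eta$, we have $e\ge\theta$, so $u^\star$ is not discarded.

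### A.2 Certified Levels

**Lemma A.1.** For a fixed function $\psi$ with values in $[0,1]$, with probability at least $1-e^{-\Lambda}$,
$$\mathbb E_\mu\psi\le\frac4n\sum_{i=1}^n\psi(z_i)+\frac{1+4L\Lambda}n.$$

*Proof.* After $L$ steps the chain is within total variation $1/n$ of $\mu$. Let $N=\lfloor n/L\rfloor-1\ge n/(2L)$. Using $e^{-x}\le1-x/2$ on $[0,1]$ and conditioning successively, for $1\le j\le L$ we get
$$\mathbb E\exp\Big(-\sum_{i=1}^N\psi(z_{j+iL})\Big)\le\exp\Big(-\frac N2\big(\mathbb E_\mu\psi-1/n\big)\Big).$$
By Jensen's inequality over $j$, the same bound holds for $\mathbb E\exp(-L^{-1}\sum_{i\le n}\psi(z_i))$. Apply Markov's inequality. ∎

Apply the lemma to $\psi=(D-\ell)_+^p$, for every level and every comparison involving $u^\star$. Outside an event of probability $6n|\mathcal F|e^{-\Lambda}$, each certified level satisfies
$$\kappa\,\mathbb E_\mu(D-\ell)_+^p\le9\kappa\beta=(\theta/c)^p.$$
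Put $W(s)=\max_a(D(s,a)-\ell)_+$. Condition 2.1 bounds its $L^p$ norm by $\theta/c$ under every $P_z$ and under $d_0$. Hölder's inequality gives
$$\mathbb E_QW\le\theta\quad\text{for }Q=d_0\text{ and for every }Q\text{ in the ball around any }P_z.\tag{4}$$
Since $V_g\le V_{\tilde g}+\ell+W$, it follows that
$$\sigma_\rho(P_z,V_g)\le\sigma_\rho(P_z,V_{\tilde g})+\ell+\theta\quad\text{for all }z.\tag{5}$$

### A.3 The Tests

Fix a comparison involving $u^\star$ and a grid level $\ell>6H\theta$ for which (5) holds. Whether (5) holds is a deterministic property of the comparison and the level. Let $E=\{z:D(z)>\ell-\theta,\ e(z)>0\}$. On $E$ we have $D/\gamma\ge D+D/H\ge D+6\theta$, so
$$w\ge(D-\ell+\theta)+\theta.\tag{6}$$

Given the past and $z_i=z$, the mean of $Y_i$ is
$$\bar y(z)=\Big(\frac{\eta(z)-G_{P_z}(\eta(z),V_g)}{cB}\Big)^p.$$
If $u=u^\star$, then (3) gives $\bar y\le y_0$ on $E$. If $\tilde u=u^\star$, then weak duality, (5) and (3) give
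$$G_{P_z}(\eta(z),V_g)\le t_{\tilde g}(z)+\ell+2\theta=t_g(z)-2\theta-w(z),$$
so $\bar y\ge y_1$ on $E$.

Let $\Phi_i$ be the $i$th summand of $\Phi$, and put $I=(\sqrt{y_1}-\sqrt{y_0})^2$. Set both to zero outside $E$. For $Y\in[0,1]$ and real $\lambda$, convexity gives $\mathbb Ee^{\lambda Y}\le\exp((e^\lambda-1)\mathbb EY)$. Taking $\lambda=\pm\frac12\log(y_1/y_0)$ yields
$$\mathbb E\big[e^{\pm\Phi_i/2}\mid z_1,\dots,z_i\big]\le e^{-I(z_i)/2}.$$
The sign is $+$ when $u=u^\star$ and $-$ when $\tilde u=u^\star$. By iteration and Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\pm\sum_i\Phi_i\le2\Lambda-\sum_iI(z_i).\tag{7}$$
There are at most $6n|\mathcal F|^2$ such events. With probability at least $1-\alpha$, they all hold together with those of A.2.

Now consider a test involving $u^\star$ that the algorithm actually performs. Its level satisfies (5). All visited pairs have $e>0$, so $\Phi=\sum_i\Phi_i$.

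On $E$ we have $I\ge c_1w^m$, with $c_1=c_1(k,\rho)>0$. For $p\ge2$ this follows from superadditivity of $x^{p/2}$. For $p<2$ it follows from the mean value theorem and $e+w\le B+5$.

The level $\ell-\theta$ is not certified, so (6) gives
$$\sum_iI(z_i)\ge c_1\theta^{m-p}\sum_i(D(z_i)-\ell+\theta)_+^p>\frac{c_1n\theta^m}{9\kappa c^p}\ge2\Lambda$$
for large $C_0$. By (7), the test marks the opponent of $u^\star$. In particular, $u^\star$ is never marked.

### A.4 Proof of Theorem 3.3

Let $\hat g$ and $g^\star$ be the first functions of the selected candidate and of $u^\star$. No test was performed between these candidates in either order. Thus the level $6H\theta$ is certified for both $\hat g-g^\star$ and $g^\star-\hat g$. Let $W_+$ and $W_-$ be the corresponding functions in (4). Greediness gives
$$V^\star(s)-Q^\star(s,\hat\pi(s))\le2\big(6H\theta+\bar\xi+W_+(s)+W_-(s)\big).$$
Under every law in (4), the right side has mean at most $12H\theta+6\theta\le15H\theta$.

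Let $\Delta=\max_z(Q^\star-Q^{\hat\pi})(z)$. The robust Bellman equations give $\Delta\le\gamma(15H\theta+\Delta)$. The loss is therefore at most $15H\theta+\Delta\le15H^2\theta$. Multiplying by $H$ restores the original units. ∎

### A.5 The KL Divergence

Take $\xi=0$, $\rho'=\rho+h$ and $\theta=h(\rho+1/\rho)\le1$. The KL dual (Iyengar, 2005) is $\sigma_\rho(P,V)=\max_{\lambda\ge0}G(\lambda)$, where
$$G(\lambda)=-\lambda\rho-\lambda\log\mathbb E_Pe^{-V/\lambda}$$
is concave and is extended continuously to $0$. The objective at radius $\rho'$ is $G(\lambda)-h\lambda$. Both are maximized in $[0,1/\rho]$.

As in Lemma 3.2, $(v-v')/h$ lies between the two maximizers, and $G\ge v-h/\rho$ there. The function $G(\lambda)+\lambda\rho$ is nondecreasing, so adding $h$ to $\lambda$ costs at most $h\rho$. Hence (3) holds with the dual proposal
$$\lambda=h+\mathrm{clip}_{[0,1/\rho]}\big((t_g-t_{g'})/h\big).$$

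Discard no candidates, and certify levels with exponent $1$ in place of $p$. For $W\in[0,1]$ and $x>0$, the Donsker–Varadhan inequality gives $\mathbb E_QW\le(\rho+e^x\mathbb E_PW)/x$ on the KL ball. Choose $x=2\rho/\theta$. Then (4) holds for a small enough $\beta=\beta(h,\rho,\kappa)>0$.

In the test, use
$$Y_i=e^{-V_g(s_{i+1})/\lambda(z_i)},\qquad y_0=e^{-\rho-(t_g-2\theta)/\lambda},\qquad y_1=y_0e^{w/\lambda}.$$
The conditional mean of $Y_i$ is $e^{-\rho-G/\lambda}$, so the two bounds on $\bar y$ in A.3 hold again.

Since $w\ge\theta$ and $t_g\le2$, $I$ is bounded below by a positive function of $h$ and $\rho$. Each test uses more than $n\beta$ transitions. Thus A.3 and A.4 give loss at most $15H^3\theta$ once $n\ge C(h,\rho,\kappa)L\Lambda$. Taking $h$ and $\alpha$ small shows that two radii suffice. ∎

## B. Lower Bounds

### B.1 A Family of MDPs

Fix a finitely supported law $\nu$ on $[0,1]$ and a number $\vartheta\in(0,1/2]$. There are two actions, $M$ *decision states*, and one *outcome state* for each point $o$ in the support of $\nu$.

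- A decision state $x$ pays $0$. Action $a$ leads to an outcome state with law $P_{x,a}\le2\nu$.
- An outcome state $o$ pays $o$. Under either action, the next state is a uniform decision state with probability $\vartheta$, and is drawn from $\nu$ otherwise.

The behavior policy is uniform, and the trajectory starts at a fixed outcome state. The law $d_0$ is uniform on the decision states.

The outcome states have stationary mass $1/(1+\vartheta)\ge2/3$. Hence $\mu(x,a)\ge\vartheta/(3M)$ and $\mu(o,a)\ge\nu(o)/6$. From any pair, the next state is an outcome state with probability at least $1/2$, and the following pair then has a fixed law. Condition 2.1 therefore holds with $\kappa=\max\{12,3/\vartheta\}$ and $\tau=4$.

Suppose that $\sigma_\rho(P_{x,a})$ equals $v$ when $a=\omega_x$, and $v-\delta$ otherwise. Then $V^\star(o)=o+C$ and $V^\star(x)=\gamma(v+C)$, where $C$ depends only on $v,\nu,\vartheta,\gamma$. Moreover,
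$$\mathrm{Loss}(\pi)\ge\frac{\gamma\delta}M\sum_x\pi(a\ne\omega_x\mid x).\tag{8}$$

**Lemma B.1.** Let $P,P'$ be finitely supported laws on $[0,1]$ with midpoint $\bar P$. Suppose that $\delta>0$ and
$$\sigma_\rho(P)=\sigma_\rho(P')=\sigma_\rho(\bar P)+\delta,\qquad|\sigma_{\rho'}(P)-\sigma_{\rho'}(P')|\le\xi\quad(\rho'\in R).$$
Then every learner has expected loss at least $\delta/8$ on an instance with $M=(n+1)^2$ that satisfies Conditions 2.1 and 2.2 with $\kappa=12$, $\tau=4$ and $|\mathcal F|\le2|R|$.

*Proof.* Take $\nu=\bar P$ and $\vartheta=1/2$. Draw one uniform bit $\omega$, common to all states. Independently for each $x$, let $P_{x,\omega}$ be $P$ or $P'$ according to a fair coin. Set $P_{x,1-\omega}=\bar P$.

Let $\mathcal F$ consist of the functions $\mathcal T_{\rho'}Q^\star$ obtained when every coin selects $P$, for both values of $\omega$ and all $\rho'\in R$. The function $V^\star$ does not depend on the coins, so Condition 2.2 holds for all their values.

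On the event that no decision state repeats, the trajectory has the same law for both values of $\omega$. This remains true for adaptively chosen actions. The event has probability at least $1-\binom{n+1}2/M\ge1/2$. The expected fraction of wrong actions is thus at least $1/4$. Apply (8) with $\gamma\ge1/2$. ∎

When $\xi=0$, consider the functions with $g(o,a)=o+C$ and $g(x,a)=C_a$. They form a three-dimensional affine class closed under every $\mathcal T_{\rho'}$, $\rho'\in R$. This class reveals neither $\omega$ nor the coins.

### B.2 Proof of Theorem 4.1

It suffices to establish each of the three terms separately.

**The term $h$.** Let $q_*=c^{-p}$. A law on $[0,1]$ with mass at least $q_*$ at zero has robust value zero. Suppose instead that this mass is $q=q_*(1-\epsilon)$. Consider laws $Q$ that put mass $1-w$ at zero and mass $w$ on one other atom, whose nominal mass $q_1$ is bounded away from zero. Such a law is feasible exactly when
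$$q^{1-k}(1-w)^k+q_1^{1-k}w^k\le q_*^{1-k}.$$
Since $k>1$, the least feasible $w$ is $(1+o(1))\epsilon/p$ as $\epsilon\to0$.

For small $t$, choose $P$ on $\{0,1\}$ and $P'$ on $\{0,1/2\}$, both with robust value $t$. Their deficiencies $\epsilon$ are asymptotic to $pt$ and $2pt$. The midpoint has deficiency asymptotic to $3pt/2$. Using only its atoms at $0$ and $1/2$ gives
$$\sigma_\rho(\bar P)\le(3/4+o(1))t.$$
Take $t=c_2h$ with $c_2$ small. Both laws then have mass at least $(c+h)^{-p}$ at zero, so both have value zero at radius $\rho'$. Lemma B.1 applies with $\delta\ge t/5$.

Keeping $t$ fixed shows that one radius does not suffice. The same holds for KL, with $q_*=e^{-\rho}$. There the least feasible $w$ satisfies $w\log(1/w)\sim\epsilon$, which again gives $\sigma_\rho(\bar P)\le(3/4+o(1))t$.

**The term $\xi/h$.** Take the pair above for a fixed small $t$. Multiply its support points by $s=\min\{1,\xi/(Bh)\}$. By Lemma 3.2 and homogeneity, the two values at $\rho'$ differ by at most $sBh\le\xi$. Lemma B.1 applies with $\delta\ge st/5$.

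**The sampling term.** An event of nominal probability $q<q_*$ has worst-case probability $w(q)>q$, determined by
$$q^{1-k}w^k+(1-q)^{1-k}(1-w)^k=c^k.$$
The function $w$ is smooth, and $w(q)\sim(c^k-1)^{1/k}q^{1/p}$ as $q\to0$.

For $p>2$, compare the masses $q$ and $2q$ at zero. For $p\le2$, compare two nearby masses at a point where $w'>0$. For every small $\delta$, this gives two laws on $\{0,1\}$ whose robust values differ by at least $\delta$, and whose KL divergence in either direction is at most $C\delta^m$.

Use these laws in B.1 with $M=d$, $\vartheta=3/\kappa$, uniform $\nu$, and independent uniform bits $\omega_x$. Listing both backups for every $\omega$ gives $|\mathcal F|\le2^{d+1}$.

Each decision state is visited at most $n\vartheta/d$ times in expectation. Flipping one bit therefore changes the trajectory law by at most $3Cn\delta^m/(\kappa d)$ in KL divergence. Choose $\delta$ to be a small multiple of $\min\{1,(\kappa d/n)^{1/m}\}$. By Pinsker's inequality, each bit is guessed wrongly with probability at least $1/4$. Apply (8). ∎

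## C. Proof of Theorem 4.2

Throughout, $f$ is regular and not Cressie–Read. In this appendix $r$ denotes a radius and $(a,b)$ denotes dual variables.

We first show that the dual solution can be moved while any fixed number of derivatives in the radius stay unchanged. We then handle several radii by placing such constructions at widely separated scales.

### C.1 Duality

Let $u_*=f'(0+)\in[-\infty,\infty)$, and define
$$\phi(u)=f(0)+\sup_{x\ge0}(ux-f(x)),\qquad\chi(u)=u\phi'(u)-\phi(u)=f(\phi'(u))-f(0).$$
The function $\phi$ is convex and $C^1$. It vanishes for $u\le u_*$ and tends to $0$ at $-\infty$. On $(u_*,\infty)$ it is analytic, with $\phi'=(f')^{-1}$ and $\phi''>0$.

For a compactly supported finite measure $M$ and $b>0$, write $u=a-bx$ and
$$K_{M,r}(a,b)=\frac1b\Big(a+f(0)-r-\int\phi(u)\,dM\Big).$$
This function is concave in the coordinates $(a/b,1/b)$. Its stationarity equations are
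$$\int\phi'(u)\,dM=1,\qquad\int\chi(u)\,dM=r-f(0).\tag{9}$$

If $M$ is a probability law, Fenchel's inequality gives $K_{M,r}\le\sigma_r(M)$. At a solution of (9) equality holds, because the density $\phi'(u)$ is feasible and attains the value $K_{M,r}$. For measures of smaller mass we define $\sigma_r(M)=\sup K_{M,r}$.

A *block of type $(q,q')$*, with $0<q<q'\le1$, is the sum of $q\delta_0$ and a smooth nonnegative density of mass $q'-q$ with compact support in $(0,\infty)$. For a block, $K_{M,r}$ is smooth on $\{a>u_*,\ b>0\}$, since derivatives can be moved onto the density.

Call a solution of (9) *nondegenerate* if $\phi''(u)\,dM$ is not concentrated at one point. The Hessian is then negative definite. Such a solution is the unique maximizer. It depends smoothly on $r$ and on finite-dimensional smooth perturbations of the density.

Finally, let $\varrho(q)=qf(1/q)+(1-q)f(0)$. This is the divergence of conditioning on an event of probability $q$. It decreases strictly from $\infty$ to $0$ on $(0,1]$.

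### C.2 One Cluster of Radii

**Lemma C.1.** Let $\varrho(q')<r<\varrho(q)$. There is an affine family $M_y$ of blocks of type $(q,q')$, for $y$ near $0$ in $\mathbb R^{J+1}$, with the following properties. Equation (9) has a nondegenerate solution $(a,b)$ for $M_0$, with $a>f'(1)$. The map
$$y\mapsto\Big(\sigma_r(M_y),\ \partial_r\sigma_r(M_y),\ \dots,\ \partial_r^{J-1}\sigma_r(M_y),\ \int\phi'(a-bx)\,dM_y\Big)$$
has invertible derivative at $0$.

*Proof.* Fix a bounded open interval $\mathcal I$ with right endpoint $f'(1)$, containing $u_*$ if $u_*$ is finite. Then $\phi$ is not a polynomial on $\mathcal I$. For finite $u_*$, it vanishes on only part of $\mathcal I$. Otherwise it is analytic on $\mathbb R$, nonconstant, and bounded at $-\infty$.

*Step 1: the functions $1,\phi,\phi',u\phi'$ are linearly independent on $\mathcal I$.* A relation would extend analytically to $(u_*,\infty)$. Differentiating it gives $(c_1u+c_0)\phi''=c_2\phi'$ with $(c_0,c_1)\ne0$. Thus $\phi'$ is an exponential or a shifted power. It maps $(u_*,\infty)$ increasingly onto $(0,\infty)$. Its inverse $f'$ is therefore $C\log x+C'$ or $Cx^{k-1}+C'$, with $C>0$ and $k>1$. This would make $f$ Cressie–Read.

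*Step 2: a base block.* Take any block $M$ of type $(q,q')$. For each $b\ge0$, the first equation of (9) has a unique solution $a\in[f'(1/q'),f'(1/q)]$, continuous in $b$. As $b$ runs from $0$ to $\infty$, the second integral runs from $\varrho(q')-f(0)$ to $\varrho(q)-f(0)$. So (9) has a solution with $b>0$ and $a>f'(1)$.

The density must charge $\{u>u_*\}$, since otherwise $r=\varrho(q)$. The solution is therefore nondegenerate. Mix a small amount of a wider smooth density into the block. By the implicit function theorem, we may then assume that the density is positive wherever $a-bx\in\overline{\mathcal I}$.

*Step 3: a parameter that can be varied.* Put
$$u_0=\frac{\int u\,\phi''(u)\,dM}{\int\phi''(u)\,dM}>u_*.$$
Perturb the density by smooth functions compactly supported in $\{u\in\mathcal I\}$ that integrate to zero against $1$, $\phi'$ and $\chi$. These perturbations preserve the type and the solution $(a,b)$. We claim that $u_0$ takes infinitely many values under them.

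Otherwise $(u-u_0)\phi''=c_0+c_1\phi'+c_2\chi$ almost everywhere on $\mathcal I$, and by analyticity throughout $(u_*,\infty)$. Differentiating gives
$$\phi''+(u-u_0)\phi'''=(c_1+c_2u)\phi''.$$
At $u=u_0$ this says $c_1+c_2u_0=1$. Hence $\phi'''=c_2\phi''$, and $\phi''=Ce^{c_2u}$ on $(u_*,\infty)$.

If $u_*=-\infty$, then $f$ generates KL, which is excluded. If $u_*$ is finite, then $(u-u_0)\phi''$ jumps at $u_*\in\mathcal I$, while $c_0+c_1\phi'+c_2\chi$ is continuous. This proves the claim.

*Step 4: independence of the derivatives.* Let $(a_r,b_r)$ solve (9) as the radius varies. By the envelope theorem, the derivative of $\partial_r^j\sigma_r$ along a smooth perturbation $\Delta$ is $-\langle\psi_j,\Delta\rangle$, where
$$\psi_j=\partial_r^j\big[b_r^{-1}\phi(a_r-b_rx)\big].$$
We view $\psi_j$ as a distribution in $u\in\mathcal I$. Define the spaces
$$\mathcal W_j=\mathrm{span}\big(\{1\}\cup\{u^i\phi^{(l)}(u):0\le i\le l\le j\}\big).$$

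Let $\dot u=\partial_r(a_r-b_rx)$, which is affine in $u$. Differentiating (9) gives $\int\dot u\,\phi''dM=0$ and $\int\dot u\,u\phi''dM=1$. So $\dot u$ is a nonzero multiple of $u-u_0$. In the chain-rule expansion of $\psi_j$, each $\phi^{(l)}$ is multiplied by a polynomial of degree at most $l$. For $j\ge1$, it follows that
$$\psi_j\in C_j(u-u_0)^j\phi^{(j)}+\mathcal W_{j-1},\qquad C_j\ne0.\tag{10}$$

Suppose that $1,\phi',\psi_0,\dots,\psi_{J-1}$ are dependent for every block in Step 3. By Step 1, each relation has highest index $j\ge2$. One such $j$ occurs for infinitely many values of $u_0$. For these values, (10) gives $(u-u_0)^j\phi^{(j)}\in\mathcal W_{j-1}$.

The polynomials $(u-u_0)^j$ span all polynomials of degree at most $j$, so $\mathcal W_j=\mathcal W_{j-1}$. The operators $d/du$ and $u\,d/du$ map $\mathcal W_l$ into $\mathcal W_{l+1}$, and their images together with $\mathcal W_l$ span it. Hence $\mathcal W_l=\mathcal W_j$ for every $l\ge j$.

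Let $N=\dim\mathcal W_j$. This space is closed under differentiation, so $\phi$ solves a linear differential equation with constant coefficients and is analytic on $\mathcal I$. The $N+1$ functions $u^i\phi^{(N)}$, $0\le i\le N$, are dependent. This forces $\phi^{(N)}=0$, contradicting the choice of $\mathcal I$.

So for some block the distributions $1,\phi',\psi_0,\dots,\psi_{J-1}$ are independent. Choose smooth test functions dual to them. The $J+1$ test functions that annihilate $1$ give the required perturbations. ∎

### C.3 Several Clusters

**Lemma C.2.** Let $r_1>\dots>r_N>0$, with $\rho$ among them. There is an affine family $P_y$ of probability blocks on $[0,1]$, with a fixed mass $q_0>0$ at zero, such that (9) has a nondegenerate solution for $P_0$ at each $r_i$. Let $(a,b)$ be the solution at $\rho$, and put $A(y)=\int\phi'(a-bx)\,dP_y$. Then the map
$$y\mapsto\Big(\big(\partial_r^j\sigma_r(P_y)|_{r=r_i}\big)_{i\le N,\,j<J},\ A(y)\Big)$$
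has surjective derivative at $0$.

*Proof.* Choose $0<q_0<\dots<q_N=1$ with $\varrho(q_i)<r_i<\varrho(q_{i-1})$. Let $M^i_{y_i}$ be the family from Lemma C.1 of type $(q_{i-1},q_i)$ at radius $r_i$, with solution $(a_i,b_i)$. For small $s>0$, let $P_y$ consist of $q_0\delta_0$ and the smooth parts of these blocks, the $i$th dilated by $s^{N+1-i}$.

Fix $i$ and divide all support points by $s^{N+1-i}$. We show that, as $s\to0$, the integral of $\phi(a-bx)$ converges to its integral under $M^i_{y_i}$. The convergence holds with all derivatives in $(a,b,y)$ near $(a_i,b_i,0)$.

The atom and the blocks $j<i$ have total mass $q_{i-1}$ and support in $[0,O(s)]$. Since $\phi$ is smooth near $a_i$, their contribution converges with all derivatives to $q_{i-1}\phi(a)$.

A block $j>i$, with density $\zeta$, is dilated by some $T\ge1/s$. Its contribution is
$$\int\phi(a-bTx)\,\zeta(x)\,dx=\frac1b\int\phi(-Tv)\,\zeta\Big(\frac{v+a/T}b\Big)\,dv.$$
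Here $v$ stays in a compact subset of $(0,\infty)$. No derivative falls on $\phi$, and $\phi(-Tv)\to0$. This contribution therefore tends to zero with all derivatives.

By nondegeneracy and the implicit function theorem, the rescaled dual solution and value converge smoothly near $(r_i,0)$ to those of $M^i_{y_i}$. Form the map of Lemma C.1 at every $r_i$ for the law $P_y$. After its rows are rescaled, its Jacobian converges to an invertible block-diagonal matrix. Fix $s$ small and omit the unneeded rows. ∎

### C.4 A Uniform Pooling Gap

For a set $R$ of radii, let $\delta(R)$ be the supremum of $\sigma_\rho(P)-\sigma_\rho((P+P')/2)$ over laws $P,P'$ on $[0,1]$ that have equal robust values at every radius in $R$ and at most $3J+5$ atoms each. By Lemma B.1, it remains to show that $\delta(R)$ is bounded away from zero over the sets in Theorem 4.2.

Suppose that $\delta(R_n)\to0$. Pass to a subsequence along which $|R_n|$ is constant and its ordered elements converge in $[\rho_0,\infty]$. Apply Lemma C.2 to the distinct finite limits, which include $\rho$.

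For each finite limit, take the Newton divided differences of $r\mapsto\sigma_r(P_y)$ at the elements of $R_n$ converging to it. Let $\Theta_n(y)$ list all these differences together with $A(y)$. A divided difference of order $j$ converges to $\partial_r^j\sigma_r/j!$, in $C^1$ as a function of $y$. Thus $\Theta_n$ converges in $C^1$ to a map with surjective derivative at $0$.

Fix a small closed ball $U$ around $0$. The inverse function theorem gives $\epsilon>0$ such that, for all large $n$, $\Theta_n(U)$ contains the closed $\epsilon$-ball around $\Theta_n(0)$. Choose $y_n\in U$ with the same divided differences as $y=0$ and with $A(y_n)=1+\epsilon$. Then
$$\sigma_r(P_{y_n})=\sigma_r(P_0)\qquad\text{for all }r\in R_n.$$
This includes the radii tending to infinity, because they eventually exceed $\varrho(q_0)$, where both values are zero.

Pass to a subsequence with $y_n\to y_\infty$. The laws $P_0$ and $P_{y_\infty}$ have the same value at $\rho$. They have no common dual maximizer: the maximizer for $P_0$ is unique, and it violates (9) for $P_{y_\infty}$ because $A(y_\infty)\ne1$.

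The dual objective of their midpoint $P_{y_\infty/2}$ is the average of their objectives, and its supremum is attained. Hence
$$\delta_0:=\sigma_\rho(P_0)-\sigma_\rho(P_{y_\infty/2})>0.$$
By continuity, the pair $P_0,P_{y_n}$ has gap at least $\delta_0/2$ for large $n$.

It remains to make the supports finite. Richter's theorem (1957) states that the integrals of any $N$ integrable functions under a probability law are reproduced by a probability law with at most $N+1$ atoms. Apply it to each of the two laws, preserving:

- the mass at zero;
- the integrals of $\phi,\phi',\chi$ at that law's dual solution, for each radius of $R_n$ with a finite limit;
- the same three integrals at the midpoint's dual solution for $\rho$.

These are at most $3J+4$ constraints. By (9), all the required robust values are unchanged. Thus $\delta(R_n)\ge\delta_0/2$ for large $n$, a contradiction. ∎
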